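\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\setlength{\parskip}{3pt}#1\end{minipage}}\end{center}}

\begin{document}

\title{An Algorithmic Separation Theorem\\ with Optimal Complexity for Each Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalantari's algorithmic separating hyperplane theorem uses linear optimization over two compact convex sets to intersect them, separate them, or approximate their distance. Its bounds charge both sets for the larger diameter. We prove that each set need only be charged for itself, however many sets there are. Let $K_1,\dots,K_k\subset\R^m$ have diameters at most $\rho_1,\dots,\rho_k$, let $r_*$ be the radius of the smallest ball meeting all of them, and let $\Lambda(x)=1+m\ln(1+x^2/m)$. We give deterministic algorithms for two tasks: (1) To find a point within $\eta$ of every set, or else halfspaces proving that the sets have no common point, with $O(\Lambda(\rho_i/\max\{\eta,r_*\}))$ linear optimizations over $K_i$, for all $i$ at once; the same algorithm goes on to approximate $r_*$. (2) For two sets at distance $\delta_*>0$, to find a witness pair and supporting hyperplanes of relative error $\epsilon$, with $O(\Lambda(\rho_i/(\delta_*\sqrt\epsilon)))$ linear optimizations over $K_i$. The constants are absolute. In particular there is no dependence on $k$, not even a logarithmic one. Both bounds are optimal among deterministic algorithms, for each set and throughout the range of dimension and accuracy.
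\end{abstract}

{\bf Keywords:} Convex Sets, Separation, Triangle Algorithm, Linear Optimization Oracle, Cutting Planes, Oracle Complexity

\section{Introduction}

A separation theorem promises either a common point of some convex sets or a proof that there is none. Its algorithmic form asks how much must be learned about the sets to produce one or the other. In this article we answer this question for each set individually.

Let $K_1,\dots,K_k$, $k\ge2$, be nonempty compact convex subsets of $\R^m$. The set $K_i$ is given by an oracle $\Or_i$ which, on input $w$, returns a maximizer of $w^Tv$ over $v\in K_i$. We are also given upper bounds $0<\rho_1\le\dots\le\rho_k=\rho_*$ on the diameters. Write $d$ for Euclidean distance and put
\[
r_*=\min_x\max_i d(x,K_i).
\]
The sets have a common point exactly when $r_*=0$. For $k=2$ we write $\delta_*=d(K_1,K_2)=2r_*$.

Kalantari \cite{kal} proved that two such sets are disjoint if and only if there is a {\it witness pair}, a pair in $K_1\times K_2$ whose orthogonal bisector strictly separates them. The algorithmic form of his theorem \cite[Theorems 5 and 8]{kal} finds a pair at distance at most $\eta$ when $\delta_*=0$, a witness pair when $\delta_*>0$, and the distance and optimal supporting hyperplanes to relative error $\epsilon$. The numbers of oracle calls are in the first row of Table~\ref{tab}. He lists the case of more than two sets as future work.

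Better bounds are known. For two sets, Gilbert's algorithm \cite{gil,gj} has dependence $\rho_*^2/(\epsilon\delta_*^2)$ in the distance problem, and alternating linear minimization \cite{bpw} has the same rate. Cutting planes reach accuracy $\eta$ with $O(m\ln(m\rho_*/\eta))$ calls \cite{lsw}. Recently Obozov and Gasnikov \cite{og} showed that the function
\[
\Lambda(x)=1+m\ln(1+x^2/m)
\]
gives the exact transition between the two kinds of bound for problems with a single separation or subgradient oracle. These results treat $K_1-K_2$ as one object, so that the bound for each oracle is governed by $\rho_*$. Schedules that call an expensive oracle less often are studied in \cite{bhpw}.

For $k$ sets, conditional gradient methods for composite objectives \cite{vdjf} can be applied to $\max_i\|x-p_i\|^2$, $p_i\in K_i$. They call every oracle $O(\rho_*^2/\eta^2)$ times. One can instead run a cutting plane method and test each of its centers by the separation-or-decomposition procedure of \cite{hhll}, at a cost of $O(m^2\ln^2(\rho_*/\eta))$ calls per oracle. For one set and a convex objective, Halbey, Welzel and Pokutta \cite{hwp} save a logarithm of the accuracy by reusing answers, but their bound remains quadratic in $m$. Closest to our work is that of Dong, Jiang, Lee, Padmanabhan and Ye \cite{dong} on decomposable problems, where inner and outer approximations decide which oracle to call. For $k$ blocks of dimension $m$ and relative accuracy $\epsilon$ they make $O(km\ln(km/\epsilon))$ calls in total, with no better bound on the share of one oracle.

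The article is organized as follows. In Section 2 we describe the certificates that our algorithms produce. In Section 3 we prove a theorem on inscribed ellipsoids, and in Section 4 we use it to attach a potential to each set. In Section 5 we analyze Algorithm A, for any number of sets. In Section 6 we analyze Algorithm B, for witness pairs and optimal support. In Section 7 we prove lower bounds, in Section 8 we give simpler algorithms for high dimension, and in Section 9 we conclude.

\subsection{Outline}

Our results are the following. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\textbf{(i)} Algorithm A finds a point within $\eta$ of all $k$ sets, or proves that they have no common point, with $O(\Lambda(\rho_i/\max\{\eta,r_*\}))$ calls to $\Or_i$. It approximates $r_*$ to additive error $\eta$ with $O(\Lambda((\rho_i+r_*)/\eta))$ calls (Theorem~\ref{thmA}).

\textbf{(ii)} For two disjoint sets, Algorithm B solves the distance and supporting hyperplanes problems of \cite{kal} with $O(\Lambda(\rho_i/(\delta_*\sqrt\epsilon)))$ calls to $\Or_i$ (Theorem~\ref{thmB}).

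\textbf{(iii)} The first bound in (i) and the bound in (ii) cannot be improved for any one oracle by a deterministic algorithm, even if calls to the others are free (Theorem~\ref{thmL}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
 & Intersection & Separation & Distance, relative error $\epsilon$\\ \hline
\cite{kal}, two sets & $\rho_*^2/\eta^2$ & $\rho_*^2/\delta_*^2$ & $(\rho_*/(\epsilon\delta_*))^2\ln(\rho_*/\delta_*)$\\ \hline
Here, two sets & $\Lambda(\rho_i/\eta)$ & $\Lambda(\rho_i/\delta_*)$ & $\Lambda(\rho_i/(\delta_*\sqrt\epsilon))$\\ \hline
Here, $k$ sets & $\Lambda(\rho_i/\eta)$ & $\Lambda(\rho_i/r_*)$ & $m\ln(1+N_i)$, or $N_i$\\ \hline
\end{tabular}
\caption{Order of the number of calls to $\Or_i$, where $N_i=(\rho_i+r_*)^2/(\epsilon r_*^2)$. The last entry refers to two different algorithms (Section 8.1). The other five new entries are optimal.}\label{tab}
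\end{table}

For example, take $k\ge m$ sets of unit diameter and $\eta=1/m$. The earlier bounds allow order $m^2$ or more calls to one oracle, and ours is $O(m\ln m)$. Or take two sets with $\rho_1=\delta_*$, $\rho_2=n\delta_*$ and $m\ge n^2$. The earlier bounds for separation allow order $n^2$ calls to $\Or_1$. We make $O(1)$, and still make only $O(n^2)$ calls to $\Or_2$. For two sets of comparable diameter our counts have the order found in \cite{og}.

The method is to run one cutting plane search for a common point without ever verifying that a trial point belongs to the sets. We maintain a weighted average of the trial points, and each set guards this average with its own potential. A set is consulted only when its potential reaches a ceiling. The answer either lowers that potential or cuts off the trial point, so no call is wasted. The use of averages goes back to Blackwell \cite{bla}. The potential regularizes the method of inscribed ellipsoids \cite{tke} by the relative entropy of Gaussians, as in confidence-weighted learning \cite{cdp}.

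As in \cite{dong,hwp}, we count oracle calls. Between calls, Algorithms A and B solve convex programs built from the stored answers. We assume these are solved exactly and claim no bit complexity. Unlike the algorithms of \cite{kal}, they use the bounds $\rho_i$. Section 8.2 gives a variant for two sets that needs no such bounds and only $O(m)$ operations per call.

We write $\ell(q)=m\ln(1+q/m)$, so that $\Lambda(x)=1+\ell(x^2)$. For $q\ge0$ and $c\ge1$,
\begin{equation}\label{ell}
\max\Big\{\ln(1+q),\frac{mq}{m+q}\Big\}\le\ell(q)\le q,\qquad
\ell(cq)\le c\,\ell(q),\qquad
\sum_{j\ge0}\min\{m,2^{-j}q\}\le4\ell(q).
\end{equation}
The last inequality follows from $\min\{m,y\}\le 2my/(m+y)\le4(\ell(y)-\ell(y/2))$. Since $\ell$ is subadditive, $\Lambda(cx+c)=O(\Lambda(x))$ for a constant $c$.

\section{Certificates of Separation and Distance}

One call to each oracle gives points $c_i\in K_i$. From now on the origin is at $c_1$.

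\begin{definition}
A {\it cut} is a pair $(u,b)$ with $\|u\|=1$ such that the halfspace $\{v:u^Tv\le b\}$ contains one of the sets. A {\it bracket} consists of a point $x$, points $p_i\in K_i$, and a finite list of cuts. Its values are
\begin{equation}\label{UL}
U=\max_i\|x-p_i\|,\qquad
L=\min_z\max\Big\{0,\ \|z\|-\rho_1,\ \max_{(u,b)}(u^Tz-b)\Big\}.
\end{equation}
\end{definition}

\begin{prop}\label{bracket}
We have $L\le r_*\le U$, and a minimizer $z_0$ in (\ref{UL}) satisfies $\|z_0\|\le\rho_1+r_*$. If $L>0$, the bracket yields cuts $(u_j,b_j)$ and convex weights $\lambda_j$ with $\sum\lambda_ju_j=0$ and $\sum\lambda_jb_j=-L$. The halfspaces of these cuts have no common point.
\end{prop}

\begin{proof}
Every term in the maximum is at most $\max_id(z,K_i)$, and $\|z_0\|-\rho_1\le L$. This gives the first sentence. Let $L>0$. If the term $\|z\|-\rho_1$ is active at $z_0$, replace it by the cut $(z_0/\|z_0\|,\rho_1)$, which has the same value and gradient there. By optimality a convex combination of the active $u_j$ vanishes. Then $L=\sum\lambda_j(u_j^Tz_0-b_j)=-\sum\lambda_jb_j$.
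\end{proof}

For two sets, \cite{kal} asks for more: the hyperplanes must be orthogonal to the computed segment.

\begin{definition}
Let $(p_1,p_2)\in K_1\times K_2$ and $h_1=-h_2=p_2-p_1$. The {\it gap} of the pair is $g=g_1+g_2$, where $g_i=\max_{v\in K_i}h_i^T(v-p_i)\ge0$. The pair is an {\it $\epsilon$-solution} if it is a witness pair and, with $\delta=\|h_1\|$ and the supporting hyperplanes $H_i=\{v:h_i^T(v-p_i)=g_i\}$,
\[
\delta-\delta_*\le\epsilon\delta,\qquad \delta_*-d(H_1,H_2)\le\epsilon\delta.
\]
\end{definition}

\begin{prop}\label{gap}
If $0<\epsilon\le1$ and $g<\epsilon\delta^2/2$, the pair is an $\epsilon$-solution.
\end{prop}

\begin{proof}
Every $v\in K_i$ has $h_i^T(v-p_i)<\delta^2/2$, so it lies strictly on the side of the bisector containing $p_i$. The slab between $H_1$ and $H_2$ separates the sets and has width $\delta-g/\delta$. Hence $(1-\epsilon)\delta\le d(H_1,H_2)\le\delta_*\le\delta$.
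\end{proof}

We shall also use the following consequence of $\|y\|^2\ge2h^Ty-\|h\|^2$:
\begin{equation}\label{quad}
h^Ty\ge h^T\tilde h-g\quad\Longrightarrow\quad\|\tilde h\|^2-\|y\|^2\le2g+\|\tilde h-h\|^2.
\end{equation}
Taking $\tilde h=h=h_1$ and $y\in K_2-K_1$ gives $\delta^2-\delta_*^2\le2g$.

\section{A Theorem for Iterative Improvement of Ellipsoids}

For $y\in\R^n$ and a symmetric positive definite matrix $B$, let $\mathcal E(y,B)=\{y+Bx:\|x\|\le1\}$. Let $C=\{y:a^Ty\le0,\ a\in A\}$, where $A$ is a finite set of nonzero vectors. Then $\mathcal E(y,B)\subset C$ means that $a^Ty+\|Ba\|\le0$ for all $a\in A$. Given a vector $\xi$ and a positive semidefinite matrix $Q$, we maximize under these constraints the concave function
\[
J(y,B)=\xi^Ty-\tfrac12y^TQy-\tfrac12\tr(BQB)+\ln\det B.
\]
The next theorem says that excluding the center always costs a fixed amount, $\kappa=1/50$. Without the linear and quadratic terms this is the principle of \cite{tke}.

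\begin{thm}\label{prog}
Suppose $(y,B)$ is a maximizer.

(i) Lagrange multipliers $\alpha_a\ge0$ exist, and any such multipliers satisfy
\begin{equation}\label{kkt}
\xi-Qy=\sum_a\alpha_aa,\qquad BQB+\sum_a\omega_au_au_a^T=I,
\end{equation}
where $\omega_a=\alpha_a\|Ba\|$ and $u_a=Ba/\|Ba\|$.

(ii) If $\mathcal E(y',B')\subset C$ does not contain $y$ in its interior, then $J(y',B')\le J(y,B)-\kappa$.
\end{thm}

\begin{proof}
(i) The point $(y,B/2)$ is strictly feasible, so multipliers exist. Stationarity in $y$ is the first identity. With $H=Q+\sum\alpha_aaa^T/\|Ba\|$, stationarity in $B$ reads $HB+BH=2B^{-1}$. As $B$ is positive definite, the only solution is $H=B^{-2}$. This is the second identity.

(ii) Write $y'=y+Bx$ and $B'^2=B(I+E)^2B$, where $I+E$ is symmetric positive definite. Put $P=BQB$. If $\omega_a>0$, the constraint $a$ is tight at $(y,B)$, and feasibility of $(y',B')$ gives $u_a^Tx+\|(I+E)u_a\|\le1$. Therefore
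\[
\sigma_a:=-u_a^Tx-u_a^TEu_a\ge0.
\]
By (\ref{kkt}), $(\xi-Qy)^TBx=\sum\omega_au_a^Tx=-\sum\omega_a\sigma_a-\tr((I-P)E)$. Expanding $J$, we obtain
\[
\zeta:=J(y,B)-J(y',B')=\sum_a\omega_a\sigma_a+\tfrac12x^TPx+\tfrac12\tr(PE^2)+\big(\tr E-\ln\det(I+E)\big).
\]
All four terms are nonnegative.

Suppose $\zeta<1/50$. The function $\lambda-\ln(1+\lambda)$ is at least $2\lambda^2/5$ on $(-1,1/4]$ and exceeds $1/40$ for $\lambda>1/4$. Applying this to the eigenvalues of $E$ bounds its Frobenius norm: $\|E\|_F^2\le5\zeta/2<1/16$. Next we use $|u_a^Tx|\le\sigma_a+\|Eu_a\|$, the Cauchy--Schwarz inequality, and $\sum\omega_au_au_a^T\preceq I$:
\[
\|x\|^2=x^TPx+\sum_a\omega_a(u_a^Tx)^2
\le2\zeta+\sum_a\omega_a|u_a^Tx|\,(\sigma_a+\|Eu_a\|)
\le2\zeta+(\zeta+\|E\|_F)\|x\|.
\]
This forces $\|x\|<1/2$. But $y$ is not interior to $\mathcal E(y',B')$, so $\|(I+E)^{-1}x\|\ge1$ and $\|x\|\ge3/4$, a contradiction.
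\end{proof}

\section{The Potential of a Single Set}

Let $V\subset\R^m$ be a nonempty finite set of diameter at most $\rho$, and let $s>0$ be a parameter. We inscribe an ellipsoid in the cone of all $(w,\beta)$ for which $w^Tv\le\beta$ holds on $V$. Put $a_v=(v,-1)$, let $\Pi(w,\beta)=w$, and let
\[
\Psi(B)=\frac{\|\Pi B\|_F^2}{2s^2}-\ln\det B+m\ln s-\frac m2-1.
\]
For $X\in\R^m$ and $t>0$, the {\it potential} of $V$ is
\begin{equation}\label{F}
F_V(X,t)=\max_{w,\beta,B}\Big\{X^Tw-t\beta-\frac{\|w\|^2}{2s^2}-\Psi(B):\ w^Tv+\|Ba_v\|\le\beta\ \text{ for all }v\in V\Big\}.
\end{equation}
Up to an additive constant this is the program of Section 3, with $\xi=(X,-t)$ and $Q=\Pi^T\Pi/s^2$. For a probability vector $\mu$ on $V$ define
\[
p(\mu)=\sum_v\mu_vv,\qquad D_t(\mu)=\inf_B\Big\{t\sum_v\mu_v\|Ba_v\|+\Psi(B)\Big\}-\ln t.
\]

\begin{definition}
If $(w,\beta,B)$ is the maximizer in (\ref{F}), a point $v$ is a {\it pivot} at $(X,t)$ if $w^Tv\ge\beta$.
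\end{definition}

The name is borrowed from \cite{kal}, where the hyperplane is the bisector of the current pair.

\begin{lemma}\label{pot}
Let $q=s\rho t$.

(i) The maximizer in (\ref{F}) exists and is unique. The function $F_V$ is convex and differentiable, with gradient $(w,-\beta)$, and
\begin{equation}\label{dual}
F_V(X,t)+\ln t=\min_\mu\Big\{\frac{s^2}2\|X-tp(\mu)\|^2-D_t(\mu)\Big\}.
\end{equation}
For a minimizer $\mu$ and $p=p(\mu)$, we have $w=s^2(X-tp)$.

(ii) For every $\mu$, $D_t(\mu)$ is nondecreasing in $t$ and $0\le D_t(\mu)\le2\ell(q)$. It is zero if $V$ is a single point.

(iii) With $p$ as in (i), $0<t(\beta-w^Tp)\le1+\min\{m,2q\}$.

(iv) If $v$ is a pivot at $(X,t)$, then $F_{V\cup\{v\}}(X,t)\le F_V(X,t)-\kappa$.
\end{lemma}

\begin{proof}
(i) Fix $v_0\in V$ and put $\beta_0=\beta-w^Tv_0\ge\|Ba_{v_0}\|$. The linear part of the objective is $(X-tv_0)^Tw-t\beta_0$. By Hadamard's inequality, $\det B$ is at most $\beta_0$ times the product of the norms of the rows of $\Pi B$. Hence the superlevel sets are compact, locally uniformly in $(X,t)$. The objective is strictly concave in $(w,B)$, and these determine the optimal $\beta$. So the maximizer exists and is unique. The function $F_V$ is a maximum of affine functions, and Danskin's theorem gives its gradient.

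Now form the Lagrangian with multipliers $\alpha_v$. Its supremum over $\beta$ is finite only if $\alpha=t\mu$ for a probability vector $\mu$. Its maximum over $w$ is then at $s^2(X-tp(\mu))$, and the terms in $B$ contribute $-D_t(\mu)-\ln t$. Strong duality gives (\ref{dual}).

(ii) Let $p=p(\mu)$, and substitute $W=B\Pi^T/s$ and $f=tBa_p$. By polar decomposition, every nonsingular matrix $[W\ f]$ arises in this way up to an orthogonal left factor. Thus
\[
D_t(\mu)=\inf_{W,f}\Big\{\sum_v\mu_v\|stW(v-p)+f\|+\tfrac12\|W\|_F^2-\ln\big|\det[W\ f]\big|-\tfrac m2-1\Big\}.
\]
The sum is convex in $t$, and by Jensen's inequality it is at least its value $\|f\|$ at $t=0$. So it is nondecreasing for $t\ge0$. With the sum replaced by $\|f\|$, Hadamard's inequality shows that the infimum is $0$. For the upper bound take $[W\ f]=\operatorname{diag}(\sigma,\dots,\sigma,1)$ with $\sigma=m/(m+q)$. The value is at most $q\sigma-m\ln\sigma\le2\ell(q)$.

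(iii) By complementary slackness, $\nu:=t(\beta-w^Tp)=t\sum\mu_v\|Ba_v\|=\sum\omega_v>0$. Taking traces in (\ref{kkt}) gives $\nu\le m+1$. The same identity shows that $B\Pi^T$ has operator norm at most $s$ and, by Cauchy--Schwarz, that $\|tBa_p\|=\|\sum\omega_vu_v\|\le\sqrt\nu$. Since $Ba_v=Ba_p+B\Pi^T(v-p)$, we get $\nu\le\sqrt\nu+q\le(1+\nu)/2+q$.

(iv) The new ellipsoid lies in the old cone and in the halfspace $a_v^Ty\le0$, whose interior misses $(w,\beta)$. Apply Theorem~\ref{prog}(ii).
\end{proof}

\section{Algorithm A: Properties and Complexity Analysis}

The algorithm runs in stages. In stage $\eta$ a clock $t$ advances from $\eta^{-2}$ to $4\eta^{-2}$. There is a trial point $z$ and a trial radius $\gamma$, whose integrals over time are $X$ and $R$. The current answer is $x=X/t$. The value $L$ always refers to the cuts recorded so far, so it starts at $0$ and never decreases.

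Let $s_i$ be the least integer power of two that is at least $\max\{\rho_i,\|c_i\|\}$. Since $\|c_i\|\le\rho_1+2r_*+\rho_i$,
\begin{equation}\label{si}
s_i\le4(\rho_i+r_*).
\end{equation}
Each set is at first {\it dormant}. To {\it activate} $K_i$ is to set $V_i=\{c_i\}$ and give it the ceiling $\theta_i=8+\ln s_i^2$. Write $F_i$ for the potential of $V_i$ with parameter $s_i$, and let
\[
\phi_i(X,t,R)=\min_{\|e\|\le R}F_i(X-e,t).
\]
This function is convex and continuous for $t>0$, $R\ge0$.

Until the first cut is recorded, the trial point is $z=0$. At that moment a scale $\bar\rho$ is fixed. Afterwards we solve the program of Section 3 with $\xi=0$, $Q=I$ and the cone
\[
C(\gamma)=\{(y,\tau)\in\R^m\times\R:\ \tau\ge0,\ \ \bar\rho\,u^Ty\le(b+\gamma)\tau\ \text{ for all recorded }(u,b)\}.
\]
If $(y,\tau)$ is the center of the optimal ellipsoid, then $\tau>0$ and the trial point is $z=\bar\rho y/\tau$. Let $\Omega(\gamma)$ be the optimal value plus $(m+1)/2$. For $\gamma>L$ the cone has interior points, and the optimum exists and is unique by coercivity and strict concavity.

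\algbox{
{\bf Algorithm A}

{\bf Step 0.} Set $\eta=\max_is_i$, $t=\eta^{-2}$, $X=0$, $R=0$.

{\bf Step 1.} Set $\gamma=L+2\eta$. Activate every dormant $K_i$ with $s_i=\eta$.

{\bf Step 2.} Compute $z$. Move $(X,t,R)$ in the direction $(z,1,\gamma)$ as far as possible, subject to $t\le4\eta^{-2}$ and $\phi_i\le\theta_i$ for all active sets. If $t=4\eta^{-2}$, halve $\eta$ and go to Step 1.

{\bf Step 3.} Choose $i$ whose constraint blocks further movement. Let $e$ attain $\phi_i$, let $(w,\beta)$ be optimal for $F_i(X-e,t)$, and call $v=\Or_i(w)$. If $w^Tv\ge\beta$, add $v$ to $V_i$, lower $\theta_i$ by $\kappa$, and go to Step 2.

{\bf Step 4.} Record the cut $(u,b)=(w,w^Tv)/\|w\|$. If it is the first cut, set $\bar\rho=\rho_1+13\eta$, and for every dormant $K_j$ raise $s_j$ to $\eta$ and activate it. If now $L>\gamma-\eta$, {\it reset} $\gamma=L+2\eta$. Go to Step 2.
}

Whenever Step 2 begins, $L+\eta\le\gamma\le L+2\eta$.

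\begin{lemma}\label{inner}
At all times $\phi_i\le\theta_i$ for every active set, and points $p_i\in K_i$ can be computed without oracle calls such that
\begin{equation}\label{inv}
r_*\le U=\max_i\|X/t-p_i\|\le L+13\eta.
\end{equation}
Up to the end of stage $\eta$, the number $n_i$ of pivots added to $V_i$ is $O(\Lambda(s_i/\eta))$.
\end{lemma}

\begin{proof}
Dormant sets exist only until the first cut, and until then $X=0$. At activation $1\le s_i^2t\le4$ and $\|c_i\|\le s_i$, so by (\ref{dual})
\[
\phi_i\le F_i(0,t)=\tfrac12s_i^2t^2\|c_i\|^2-\ln t\le8+\ln s_i^2.
\]
Step 2 preserves $\phi_i\le\theta_i$ by definition, and Step 3 does so by Lemma~\ref{pot}(iv).

For an active set let $e$ attain $\phi_i$, let $p_i$ be given by (\ref{dual}) at $(X-e,t)$, and put $q=s_i^2t\ge1$. As $V_i$ has diameter at most $s_i$, the inequality $\phi_i\le8+\ln s_i^2-\kappa n_i$ and Lemma~\ref{pot}(ii) give
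\[
\kappa n_i+\tfrac12s_i^2\|X-e-tp_i\|^2\le8+\ln q+2\ell(q)\le8+3\ell(q)\le11q.
\]
Since $q\le4s_i^2/\eta^2$, this bounds $n_i$. It also gives $\|X-tp_i\|\le R+5\sqrt t$. At any earlier time $t'$ the trial radius was at most $L+4/\sqrt{t'}$, so $R\le Lt+8\sqrt t$. Dividing by $t\ge\eta^{-2}$ gives $\|X/t-p_i\|\le L+13\eta$. For a dormant set take $p_i=c_i$, which has norm at most $\eta$.
\end{proof}

\begin{lemma}\label{cut}
In Step 3, $w\ne0$. A cut recorded in Step 4 satisfies $u^Tz>b+\gamma$.
\end{lemma}

\begin{proof}
By convexity and continuity, $\phi_i=\theta_i$ at the current point and $\phi_i>\theta_i$ beyond it on the ray. Let $u$ be a unit vector with $u^Tw=\|w\|$. For $\lambda>0$ we have $\|e+\lambda\gamma u\|\le R+\lambda\gamma$, and therefore
\[
F_i(X+\lambda z-e-\lambda\gamma u,\ t+\lambda)>\theta_i=F_i(X-e,t).
\]
Differentiating at $\lambda=0$ gives $w^Tz-\gamma\|w\|\ge\beta$. Since $\beta>w^Tc_i$ by (\ref{F}), $w\neq0$. In Step 4 we have $\beta>w^Tv$, and the claim follows.
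\end{proof}

\begin{lemma}\label{outer}
Inequality (\ref{si}) remains valid throughout. Up to the end of stage $\eta$, the number of cuts from all sets together is $O(\Lambda((\rho_1+r_*)/\eta))$.
\end{lemma}

\begin{proof}
Suppose the first cut comes from $K_i$ in stage $\eta_0$. Just before it $L=0$, so $r_*\le13\eta_0$ by (\ref{inv}). Lemma~\ref{cut} with $z=0$ gives $2\eta_0<d(0,K_i)\le\rho_1+2r_*$. Hence raising $s_j$ to $\eta_0$ preserves (\ref{si}), and
\[
\max\{\eta_0,\ \rho_1+r_*\}\le\bar\rho\le13(\rho_1+r_*).
\]
Fix a list of cuts and a stage $\eta\le\eta_0$, and put $q=9\bar\rho^2/\eta^2$. We claim that for $\gamma,\gamma'\in[L+\eta,L+15\eta]$,
\begin{equation}\label{om}
-2\ell(q)\le\Omega(\gamma)\le0,\qquad\Omega(\gamma')-\Omega(\gamma)\le7\min\{m,q\}.
\end{equation}

The bound $\Omega\le0$ follows from $\ln\lambda\le(\lambda^2-1)/2$. Let $z_0$ be a minimizer in (\ref{UL}) and let $y_0=(z_0/\bar\rho,1)$. By Proposition~\ref{bracket}, $\|z_0\|\le\bar\rho$. A cut has normal $a=(u,-(b+\gamma)/\bar\rho)$. Its slack $\chi=-a^Ty_0$ satisfies $\chi\ge\eta/\bar\rho$, and $\|a\|\le2+\chi$. Since $\chi/(2+\chi)\ge q^{-1/2}$, the ball of radius $q^{-1/2}$ about $y_0$ lies in $C(\gamma)$. Dilate it from the origin to radius $\sigma$, where $\sigma^2=m/(m+q)$. As $\|y_0\|^2\le2$, this gives
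\[
\Omega(\gamma)\ge-q\sigma^2+(m+1)\ln\sigma\ge-2\ell(q).
\]
In particular $\Omega(\gamma')-\Omega(\gamma)\le2q$. Next consider the linear map
\[
(y,\tau)\mapsto\tfrac12\big(\tfrac1{15}y+\tfrac{14}{15}\tau z_0/\bar\rho,\ \tau\big).
\]
It sends $C(\gamma')$ into $C(\gamma)$, because $\frac1{15}\gamma'+\frac{14}{15}L\le\gamma$. Its norm is at most $1$ and its determinant is at least $30^{-(m+1)}$. Applied to an ellipsoid, it lowers $J$ by at most $(m+1)\ln30\le7m$. This proves (\ref{om}).

We now follow $\Omega$ from just after the first cut. A cut without a reset lowers it by at least $\kappa$, by Lemma~\ref{cut} and Theorem~\ref{prog}(ii). A change of stage does not increase $\gamma$, so it does not increase $\Omega$. At a reset, the new radius is at most $r_*+2\eta\le L_{\rm old}+15\eta$. Adding a cut cannot increase $\Omega$, so (\ref{om}) for the old list shows that $\Omega$ rises by at most $7\min\{m,q\}$.

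A reset requires $L$ to have grown by more than $\eta$ since $\gamma$ was last set. By (\ref{inv}) there are at most $13$ resets in a stage. Let $q$ now refer to the last stage considered. There are at most $1+\log_2(\eta_0/\eta)\le1+\ell(q)$ stages with cuts, which bounds the number of resets. The number of other cuts is at most
\[
1+\frac1\kappa\Big(2\ell(q)+91\sum_{j\ge0}\min\{m,4^{-j}q\}\Big)=O(1+\ell(q)).\qedhere
\]
\end{proof}

\begin{thm}\label{thmA}
{\rm (Algorithmic Separation Theorem)} Algorithm A has the following properties, for every $\eta>0$ and for all $i=1,\dots,k$ at once.

(i) It reaches a bracket with $U-L\le\eta$ after $O(\Lambda((\rho_i+r_*)/\eta))$ calls to $\Or_i$.

(ii) Stop it at the first start of a stage at which $U\le\eta$ or $U\le2L$. It has then made
\[
O\Big(\Lambda\Big(\frac{\rho_i}{\max\{\eta,r_*\}}\Big)\Big)
\]
calls to $\Or_i$. Either $x$ is within $\eta$ of every set, or $L>0$ proves that the sets have no common point and $L\le r_*\le2L$. If $r_*>0$, one may take $\eta=0$ here.
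\end{thm}

\begin{proof}
Every call to $\Or_i$ after the first produces a pivot for $V_i$ or a cut. By Lemmas~\ref{inner} and~\ref{outer}, each stage $\eta'$ ends, and by then $O(\Lambda((\rho_i+r_*)/\eta'))$ calls to $\Or_i$ have been made. Consider the start of the first stage with $13\eta'\le\eta$. Either it is the initial stage or $\eta'>\eta/26$. With (\ref{inv}) this proves (i).

For (ii), apply (i) with tolerance $\lambda=\frac12\max\{\eta,r_*\}$. If $L\ge\lambda$, then $U\le2L$. Otherwise $r_*\le U<\max\{\eta,r_*\}$, so $U<\eta$. Finally, $(\rho_i+r_*)/\lambda\le2\rho_i/\max\{\eta,r_*\}+2$.
\end{proof}

\section{Algorithm B: Properties and Complexity Analysis}

Let $k=2$. Given $\eta>0$, we now compute a pair with gap $O(\eta^2)$. Increase each $\rho_i$ to the next number of the form $2^j\eta$ with $j\ge0$ an integer. This changes $\Lambda(\rho_i/\eta)$ by at most a constant factor. Put
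\[
t_i=\eta/\rho_i,\qquad\Lambda_i=\Lambda(\rho_i/\eta),\qquad s_i=\sqrt{\Lambda_i}/\eta.
\]
Thus $t_2\le t_1\le1$ and $\Lambda_1\le\Lambda_2$. Again $F_i$ is the potential of $V_i$ with parameter $s_i$.

\algbox{
{\bf Algorithm B ($\eta>0$)}

{\bf Step 0.} Set $t=t_2/2$ and $V_i=\{c_i\}$. Both sets are dormant.

{\bf Step 1.} Let $X$ minimize $\sum_i(F_i(X,t)+\ln t)/s_i^2$. Let $(w_i,\beta_i)$, $\mu_i$ and $p_i=p(\mu_i)$ be given by Lemma~\ref{pot}(i) at $(X,t)$.

{\bf Step 2.} For $i=2$ and then $i=1$, if $K_i$ is active, call $\Or_i(w_i)$. As soon as an answer is a pivot, add it to $V_i$ and go to Step 1.

{\bf Step 3.} If $t=1$, output $(p_1,p_2)$ and stop. Otherwise double $t$. For each $i$ with $t=t_i$, replace $V_i$ by $\{\Or_i(w_i)\}$ and declare $K_i$ active. Go to Step 1.
}

The minimum in Step 1 exists, since $F_i$ is coercive in $X$ by (\ref{dual}). Stationarity gives $\sum_i(X-tp_i)=0$. Hence $X/t$ is the midpoint of $p_1p_2$, and $w_i=s_i^2th_i/2$. Every query is therefore parallel to the current segment, as in the Triangle Algorithm of \cite{kal}.

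\begin{lemma}\label{two}
Algorithm B makes $O(\Lambda_i)$ calls to $\Or_i$ and outputs a pair with gap at most $68\eta^2$.
\end{lemma}

\begin{proof}
Let $\hat K_i$ be $K_i$ if that set is active, and the single point $V_i$ if it is dormant. Let $\hat\delta=d(\hat K_1,\hat K_2)$, and let $\psi$ be the minimum in Step 1 minus $t^2\hat\delta^2/4$. By (\ref{dual}),
\begin{equation}\label{psi}
\psi=\min_{\mu_1,\mu_2}\Big\{\frac{t^2}4\big(\|p(\mu_1)-p(\mu_2)\|^2-\hat\delta^2\big)-\sum_i\frac{D_t(\mu_i)}{s_i^2}\Big\},
\end{equation}
where $D_t(\mu_i)$ is formed with $s_i$. The minimum is attained at the $\mu_i$ of Step 1. Initially $\psi=0$. The first term in (\ref{psi}) is nonnegative. From $\Lambda_i\le2/t_i^2$ we get $s_i\rho_it\le2t/t_i^2$, so $D_t(\mu_i)\le4\Lambda_i$. Thus $\psi\ge-8\eta^2$ throughout. By Lemma~\ref{pot}(iv), a pivot for $V_i$ lowers $\psi$ by at least $\kappa\eta^2/\Lambda_i$.

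Put $\nu_i(t)=1+\min\{m,4t/t_i^2\}$. The set $K_i$ is active for $1+\log_2(1/t_i)\le\Lambda_i$ values of $t$. By (\ref{ell}), the sum of $\nu_i(t)$ over these values is at most $17\Lambda_i$. When Step 3 is reached, no active set contains a pivot. Lemma~\ref{pot}(iii) and $w_i=s_i^2th_i/2$ then show that the gap of $(p_1,p_2)$ with respect to $\hat K_1,\hat K_2$ satisfies
\begin{equation}\label{gh}
\hat g\le\frac{2\eta^2}{t^2}\sum_{i\ \rm active}\frac{\nu_i(t)}{\Lambda_i}.
\end{equation}
At $t=1$ both sets are active, and this is the asserted bound on the gap.

Consider the passage from $t$ to $2t$. Let $\tilde p_i$ be the new point of $V_i$ if $K_i$ is being activated, and $\tilde p_i=p_i$ otherwise. Put $\tilde h=\tilde p_2-\tilde p_1$. A newly activated $\tilde p_i$ maximizes $h_i^Tv$ over $K_i$. Hence every $y$ in the new $\hat K_2-\hat K_1$ satisfies $h_1^Ty\ge h_1^T\tilde h-\hat g$. In the new (\ref{psi}) use the old $\mu_i$, or the point mass at $\tilde p_i$ for a newly activated set. By Lemma~\ref{pot}(ii) the terms $D$ do not decrease. The old first term was nonnegative, so by (\ref{quad}),
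\[
\psi_{\rm new}-\psi_{\rm old}\le t^2\big(\|\tilde h\|^2-\hat\delta_{\rm new}^2\big)\le2t^2\hat g+t^2\|\tilde h-h_1\|^2.
\]
A set being activated has diameter at most $\eta/(2t)$. So the last term is at most $\eta^2$, and it is nonzero at most twice. By (\ref{gh}), all the increases of $\psi$ add up to at most $(4\cdot34+2)\eta^2=138\eta^2$. The number $n_i$ of pivots for $V_i$ is therefore at most $146\Lambda_i/\kappa$.

It remains to count the other calls. In Step 2, a call to $\Or_1$ gives a pivot or leads to Step 3. A call to $\Or_2$ gives a pivot, or is followed by a pivot for $V_1$, or belongs to a pass that leads to Step 3. The totals are thus at most $n_1+\Lambda_1+2$ and $n_2+n_1+\Lambda_2+2$. Since $\Lambda_1\le\Lambda_2$, the lemma follows.
\end{proof}

\begin{thm}\label{thmB}
Let $k=2$, $\delta_*>0$ and $0<\epsilon\le1$. Without knowledge of $\delta_*$, an $\epsilon$-solution can be computed with
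\[
O\Big(1+m\ln\Big(1+\frac{\rho_i^2}{m\,\epsilon\,\delta_*^2}\Big)\Big)
\]
calls to $\Or_i$, for $i=1$ and $i=2$ at once. In particular, a witness pair takes $O(\Lambda(\rho_i/\delta_*))$ calls.
\end{thm}

\begin{proof}
Theorem~\ref{thmA}(ii) gives $L\in[\delta_*/4,\delta_*/2]$ with $O(\Lambda(\rho_i/\delta_*))$ calls. Run Algorithm B with $\eta=L\sqrt\epsilon/6$. The output has gap at most $\frac{17}{36}\epsilon\delta_*^2<\epsilon\delta^2/2$. Apply Proposition~\ref{gap} and Lemma~\ref{two}.
\end{proof}

\section{Optimality of the Bounds}

The next lemma adapts the nested boxes of Nemirovsky and Yudin \cite{ny} to linear optimization oracles. See \cite{bgp,og} for other versions of that construction.

\begin{lemma}\label{adv}
Let $m\ge3$ and $\rho,\eta>0$. There are an integer $n=\Omega(\Lambda(\rho/\eta))$ and a rule for answering queries with the following property. After fewer than $n$ queries, the answers are correct for two polytopes $S,S_0$ in the hyperplane $x_m=0$, both of diameter at most $\rho$, with $0\in S_0$ and $d(0,S)\ge\eta$.
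\end{lemma}

\begin{proof}
If $\rho<70\eta$, take $n=1$ and two single points. Otherwise scale so that $\rho=7$, and let
\[
n_0=\min\{m-2,\lfloor(10\eta)^{-2}\rfloor\},\qquad M=1+\big\lfloor\log_{64}\big(1/(10\eta\sqrt{n_0})\big)\big\rfloor,\qquad n=n_0M.
\]
For either value of the minimum, $n=\Omega(\Lambda(7/\eta))$. We use only the first $n_0+1$ coordinates. Write a query as $(y,\tau)\in\R^{n_0}\times\R$, and describe each point by the linear form it defines.

For sign vectors $\sigma_0,\dots,\sigma_{M-1}\in\{\pm1\}^{n_0}$, let $z_0=0$ and $z_{j+1}=z_j-4^{-j}\sigma_j$. For $j<M$ and $l\le n_0$, level $j$ has the points
\[
16^{-j}\big(\pm(y-\tau z_j)_l-2\cdot4^{-j}\tau\big),\qquad
16^{-j}\big(\sigma_{jl}(y-\tau z_j)_l+\tfrac12\,4^{-j}\tau\big).
\]
Let $S$ be the convex hull of all levels, and let $S_0$ be the convex hull of $S\cup\{0\}$. All points have norm at most $7/2$. At $(z_M,1)$, a vector of norm at most $\frac53\sqrt{n_0}$, every form of level $j$ is at most $-64^{-j}/6$. Hence $d(0,S)\ge64^{1-M}/(10\sqrt{n_0})\ge\eta$, whatever the signs.

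Each query fixes one sign. Let $j$ be the first level with free signs. Choose the free $l$ with the largest $|(y-\tau z_j)_l|$, and fix $\sigma_{jl}$ so that $\sigma_{jl}(y-\tau z_j)_l\ge0$. Answer with a best point among those determined in levels up to $j$, and let $\beta$ be its value. The undetermined points of level $j$ have value at most $\beta$. With $N=\|y-\tau z_j\|_\infty$,
\[
16^j\beta\ge\max\{N-2\cdot4^{-j}\tau,\ \tfrac12\,4^{-j}\tau\}.
\]
For either sign of $\tau$ this implies $\beta\ge0$, $N\le5\cdot16^j\beta$ and $4^{-j}|\tau|\le2\cdot16^j\beta$. A point of a later level has value at most $16^{-j-1}(N+2\cdot4^{-j}|\tau|)\le9\beta/16$. So the answer is correct for both $S$ and $S_0$, however the remaining signs are chosen.
\end{proof}

\begin{thm}\label{thmL}
Let $m\ge3$. Fix $k$, the bounds $\rho_i$, and any one index $j$.

(i) A deterministic algorithm that distinguishes $r_*=0$ from $r_*\ge\eta$ makes, on some instance with $r_*=0$, $\Omega(\Lambda(\rho_i/\eta))$ calls to $\Or_i$ for all $i\ne j$. For each $i\neq j$ it also makes this many calls on some instance with $r_*\ge\eta$.

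(ii) Let $r>0$ and $0<\epsilon\le1/4$. A deterministic algorithm that returns a number $U$ with $(1-\epsilon)U\le r_*\le U$ makes, on some instance with $r_*=r$, $\Omega(\Lambda(\rho_i/(r\sqrt\epsilon)))$ calls to $\Or_i$ for all $i\ne j$.
\end{thm}

\begin{proof}
(i) Let $K_j=\{0\}$. Answer every other oracle by its own copy of the rule in Lemma~\ref{adv}, with distance $2\eta$, and from its $n$th query on answer according to its $S_0$. The run is consistent with all these sets being $S_0$, and then $r_*=0$. If some $\Or_i$ receives fewer than $n$ calls, the run is also consistent with changing $K_i$ to $S$, and then $r_*\ge\eta$. This is impossible. Moreover, the runs for $K_i=S_0$ and $K_i=S$ agree until the $n$th call to $\Or_i$ is made, which gives the second claim.

(ii) Argue in the same way with $K_j=\{(0,\dots,0,2r)\}$ and distance $4r\sqrt\epsilon$. The two possibilities are $r_*=r$ and $r_*\ge r\sqrt{1+4\epsilon}>r/(1-\epsilon)$. No output is correct for both.
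\end{proof}

\section{Simpler Algorithms in Special Cases}

When $x^2\le m$, $\Lambda(x)$ has order $1+x^2$. In this range ellipsoids can be dispensed with in the following two procedures.

\subsection{The Case of Many Sets and Relative Error}

Let $r_*>0$, $0<\epsilon\le1$ and $N_i=(\rho_i+r_*)^2/(\epsilon r_*^2)$. By Theorem~\ref{thmA}(i), Algorithm A reaches $U-L\le\epsilon r_*$ with $O(m\ln(1+N_i))$ calls to $\Or_i$. The alternative below is a composite conditional gradient method in the spirit of \cite{bla,vdjf}, with a separate timetable for each set.

\begin{prop}
A bracket with $U-L\le\epsilon r_*$ can be computed with $O(N_i)$ calls to $\Or_i$, for all $i$ at once.
\end{prop}

\begin{proof}
Theorem~\ref{thmA}(ii) gives $\bar r\in[r_*,2r_*]$ within this budget. Let $Z$ be the ball of radius $\rho_1+\bar r$ about the origin. For $z\in Z$ and $v\in K_i$ we have $\|z-v\|\le M_i:=3(\rho_i+\bar r)$. Put $n_i=\lceil16M_i^2/(\epsilon\bar r^2)\rceil$.

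We define step functions $z(t)\in Z$ and $v_i(t)\in K_i$ on $[0,1]$, and write $e_i(t)=\int_0^t(z-v_i)$. At each time $(j/n_i)^2$, $0\le j<n_i$, choose a unit vector $u_i$ with $u_i^Te_i=\|e_i\|$, set $v_i=\Or_i(u_i)$, and record the cut $(u_i,u_i^Tv_i)$. After each change let $z$ minimize $\max_iu_i^T(z-v_i)$ over $Z$. By Proposition~\ref{bracket}, this minimum is at most the final $L$. Between consecutive times $t$ and $t+\Delta$ of the $i$th timetable,
\[
\|e_i(t+\Delta)\|^2\le(\|e_i(t)\|+\Delta L)^2+\Delta^2M_i^2
\le(t+\Delta)\Big(\frac{\|e_i(t)\|^2}t+\Delta L^2+\frac{4M_i^2}{n_i^2}\Big),
\]
where the first quotient is read as $0$ at $t=0$. Summing gives $\|e_i(1)\|^2\le L^2+4M_i^2/n_i\le L^2+\epsilon r_*^2$. Take $x=\int_0^1z$ and $p_i=\int_0^1v_i$. Then $U^2-L^2\le\epsilon r_*^2$ and $U\ge r_*$, so $U-L\le\epsilon r_*$.
\end{proof}

If $r_*\le\rho_1$, Theorem~\ref{thmL}(ii) shows that this bound is optimal when $N_i\le m$, and that the bound of Algorithm A is optimal when $N_i\ge m^2$.

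\subsection{The Case of Two Sets with Unknown Diameters}

Here $\rho_i$ denotes the true diameter and $T_i$ the arithmetic cost of $\Or_i$. We combine the line search of the Triangle Algorithm with the halving threshold of \cite{bpz}.

\begin{prop}
Let $k=2$, $\delta_*>0$ and $0<\epsilon\le1$. Without knowledge of $\rho_1,\rho_2$ or $\delta_*$, an $\epsilon$-solution can be computed in a number of arithmetic operations of order
\[
\sum_{i=1}^2(T_i+m)\Big(\frac{\rho_i^2}{\epsilon\delta_*^2}+\ln\Big(2+\frac{\rho_*}{\epsilon\delta_*}\Big)\Big).
\]
\end{prop}

\begin{proof}
Compute the gap $g$ of $(c_1,c_2)$, which is at most $2\rho_*(\delta_*+2\rho_*)$, and set $\theta=g/4$. To {\it try} $K_i$, call $v=\Or_i(h_i)$; if $h_i^T(v-p_i)\ge\theta$, move $p_i$ to the point of the segment $p_iv$ nearest the other point. In each iteration, first try a set whose point has moved at least as often as the other. Try the other set only if this fails. If both fail, the gap is known and is less than $2\theta$, and we halve $\theta$. We stop as soon as a known gap is less than $\epsilon\delta^2/2$, and Proposition~\ref{gap} applies.

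When a value of $\theta$ is first used, $\epsilon\delta_*^2/2\le g\le4\theta$. So there are $O(\ln(2+\rho_*/(\epsilon\delta_*)))$ such values, and at that moment $\delta^2-\delta_*^2\le8\theta$ by (\ref{quad}). A move of $p_i$ lowers $\delta^2$ by at least $\min\{\theta,\theta^2/\rho_i^2\}$. Thus $p_i$ moves at most $8(1+\rho_i^2/\theta)$ times for each $\theta$, and its total number $n_i$ of moves has the order of the second factor in the statement. A failed try of $K_i$ either belongs to an iteration where both fail, or precedes a move of the other point while that point has moved at most $n_i$ times. The latter happens at most $n_i+1$ times.
\end{proof}

\section{Conclusions and Future Work}

In this article we have determined, up to absolute constants, how many linear optimizations over each set a deterministic algorithm needs for the three tasks of Kalantari's theorem. For intersection and separation the answer holds for any number of sets: deciding whether $K_i$ meets the intersection of all the others takes, up to a constant, no more calls to $\Or_i$ than testing whether it contains one given point. Several questions remain.

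{\bf (1)} For $k\ge3$, can relative error $\epsilon$ be reached with $O(\Lambda(\sqrt{N_i}))$ calls? Section 8.1 does this at the two ends of the range only.

{\bf (2)} Can Theorems~\ref{thmA} and~\ref{thmB} be attained without bounds on the diameters, or with $O(m^2)$ operations per call as in \cite{og}?

{\bf (3)} Algorithm A consults one set at a time. How many rounds are needed when all the oracles may be called in parallel?

\begin{thebibliography}{99}
\bibitem{bla} D. Blackwell, An analog of the minimax theorem for vector payoffs, {\it Pacific J. Math.} 6 (1956).
\bibitem{bgp} G. Braun, C. Guzm\'an and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, {\it IEEE Trans. Inform. Theory} 63 (2017).
\bibitem{bhpw} G. Braun, J. Halbey, S. Pokutta and Z. Woodstock, Flexible block-iterative analysis for the Frank-Wolfe algorithm, arXiv:2409.06931.
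\bibitem{bpw} G. Braun, S. Pokutta and R. Weismantel, Alternating linear minimization: revisiting von Neumann's alternating projections, arXiv:2212.02933.
\bibitem{bpz} G. Braun, S. Pokutta and D. Zink, Lazifying conditional gradient algorithms, ICML 2017.
\bibitem{cdp} K. Crammer, M. Dredze and F. Pereira, Exact convex confidence-weighted learning, NIPS 2008.
\bibitem{dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811.
\bibitem{gj} B. G\"artner and M. Jaggi, Coresets for polytope distance, SoCG 2009.
\bibitem{gil} E. G. Gilbert, An iterative procedure for computing the minimum of a quadratic form on a convex set, {\it SIAM J. Control} 4 (1966).
\bibitem{hwp} J. Halbey, K. Welzel and S. Pokutta, Logarithmic oracle complexity for convex minimization with linear oracles, arXiv:2612.41315.
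\bibitem{hhll} E. Hazan, W. Hu, Y. Li and Z. Li, Online improper learning with an approximation oracle, NeurIPS 2018.
\bibitem{kal} B. Kalantari, An algorithmic separating hyperplane theorem and its applications, arXiv preprint, December 2014.
\bibitem{lsw} Y. T. Lee, A. Sidford and S. C. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, arXiv:1508.04874.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, {\it Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{og} M. Obozov and A. Gasnikov, Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288.
\bibitem{tke} S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh, The method of inscribed ellipsoids, {\it Soviet Math. Dokl.} 37 (1988).
\bibitem{vdjf} M.-L. Vladarean, N. Doikov, M. Jaggi and N. Flammarion, Linearization algorithms for fully composite optimization, COLT 2023.
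\end{thebibliography}

\end{document}
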